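# Asymptotic exactness of $L^1$ penalization for dose–volume constraints in optimal control of PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dose–volume constraints in radiotherapy planning bound the volume on which a dose misses a prescribed level, and they are nonconvex. Barnard and Clason proposed a convex $L^1$ penalty in their place for the case that tumor and healthy organ touch. We determine when this penalty solves the nonconvex problem. If doses have more than $3/2$ derivatives and a Slater-type condition holds, the penalized solutions become globally optimal as the two prescribed levels approach each other, under arbitrary convex control constraints. They also recover the whole trade-off between cost, underdosed volume and overdosed volume. For fixed levels, unconstrained controls and a dose operator with range $H^s$, the penalization becomes exact as the penalty parameter tends to infinity if and only if $s\notin(1/2,3/2)$. At the two endpoints we assume ellipticity and compute the optimal cost explicitly. The results apply to the heat equation and to beam-controlled radiative transport in heterogeneous media.

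## 1 Introduction

We study control problems in which a dose should be at least $U$ on a target region $\omega_T$ and at most $L<U$ on an adjacent risk region $\omega_R$. Let $Ku$ be the dose generated by a control $u$ through a linear partial differential equation. A treatment plan is judged by the volumes
$$N_T(u)=|\{x\in\omega_T:Ku(x)<U\}|,\qquad N_R(u)=|\{x\in\omega_R:Ku(x)>L\}|,$$
which are read off its dose volume histogram. Given a cost $F$, an admissible set $V_{\rm ad}$ and tolerated volumes $\delta_T,\delta_R$, one would like to solve
$$\min_{u\in V_{\rm ad}}F(u)\quad\text{s.t.}\quad N_T(u)\le\delta_T,\quad N_R(u)\le\delta_R.\tag{$\mathcal P_0$}$$
This problem is nonconvex, since the sets to be sacrificed are among the unknowns. Barnard and Clason [3] replace it by the convex problem
$$\min_{u\in V_{\rm ad}}F(u)+\beta_1\int_{\omega_T}(U-Ku)^+\,dx+\beta_2\int_{\omega_R}(Ku-L)^+\,dx,\tag{$\mathcal P_1$}$$
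which they solve by a semismooth Newton method. They obtain good histograms numerically, but their analysis does not relate the two problems when the regions touch. No relation is evident, because a slight violation on a large set is cheap in $(\mathcal P_1)$ and expensive in $(\mathcal P_0)$.

We show that in two asymptotic regimes $(\mathcal P_1)$ can find the *global* optimum of $(\mathcal P_0)$. The first regime is that of small contrast $\eta=U-L$, with arbitrary convex control constraints. If a smooth dose crosses the interface with slope $p$, the violated layer has width $\eta/p$, while its penalty is proportional to $\eta^2/p$. Both problems therefore lead to the same convex functional $\int 1/p$. Theorem 3.2 proves this, excludes violations of comparable volume elsewhere, and yields the rule $\beta_1\delta_T=\beta_2\delta_R$ for the weights.

The second regime is $\beta_1,\beta_2\to\infty$ with fixed levels and unconstrained controls. Here Theorem 4.1 gives a classification by the number $s$ of derivatives of the dose. The penalization is asymptotically exact for $s\le1/2$ and for $s\ge3/2$. In between, it loses a factor that stays bounded and stays away from one. The heat equation of [3] has $s=2$. Radiative transport, which [3] names as the intended application, has $s=1/2$ for an $L^2$ cost on the beams and $s=3/2$ for an $H^1$ cost.

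Earlier work on $(\mathcal P_0)$ mostly concerns its discretization, which is NP-hard [16]. Convex restrictions [12, 6] guarantee feasibility, while tuned penalties [7] and nonconvex relaxations [10] come without a guarantee of global optimality. The closest results known to us concern chance constraints. Jiang and Xie [8] show that hinge-loss minimization is at least as good as the conditional value-at-risk restriction. They also give sufficient conditions for exactness in special classes, and an approximation factor for finite covering problems. Deo and Murthy [5] study convex restrictions in the limit of small risk. Neither work treats interfaces or the role of smoothing. The logarithmic cost of a jump in $H^{1/2}$, and the threshold $1/2$, are familiar from nonlocal phase transitions [1, 13]. The threshold $3/2$ arises here because the constraints are one-sided, so that the dose may overshoot.

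Section 2 contains two basic estimates. Section 3 treats small contrast and Section 4 the classification. Section 5 verifies the assumptions for the heat and transport equations.

## 2 Violated volume and transition layers

Let $\Omega\subset\mathbb R^n$ be a bounded smooth domain. Let $\omega_T\Subset\Omega$ be open with smooth boundary $\Sigma$, let $O\Subset\Omega$ be open, and set
$$\omega_R=O\setminus\overline{\omega_T},\qquad\Gamma=\Sigma\cap O.$$
We assume that the interface $\Gamma$ is nonempty and that $\Sigma\cap\partial O$ has surface measure zero. For $n=1$, surface measure is counting measure.

Let $V$ be a real Hilbert space and $V_{\rm ad}\subset V$ nonempty, closed and convex. Let $K:V\to H^s(\Omega)$ be affine and continuous for some $s>0$. The cost $F:V\to[0,\infty)$ is continuous, and $F-\frac12\|\cdot\|^2$ is convex. This includes the cost in [3]. It follows that $F$ is coercive, and that $u_k\rightharpoonup u$ together with $F(u_k)\to F(u)$ implies $u_k\to u$. By Rellich's theorem and Fatou's lemma, $N_T$ and $N_R$ are weakly sequentially lower semicontinuous. Hence $(\mathcal P_0)$ has a solution whenever it is feasible.

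Any positive weights can be written as
$$\beta_1=\beta/\kappa_T,\qquad\beta_2=\beta/\kappa_R,\qquad\kappa_T+\kappa_R=1.$$
We keep $\kappa_T,\kappa_R>0$ fixed in all limits. Set $\eta=U-L$, $N=N_T+N_R$ and
$$P(u)=\frac1{\kappa_T}\int_{\omega_T}(U-Ku)^++\frac1{\kappa_R}\int_{\omega_R}(Ku-L)^+.$$
Then $(\mathcal P_1)$ minimizes $F+\beta P$. We denote its unique solution by $u_\beta$ and its value by $m(L,U)$.

Convergence of doses gives no upper bound on violated volumes. We obtain one from the dependence of $m$ on the levels. The estimate is akin to the bound on margin errors by the mass of the multipliers in support vector machines [14].

**Lemma 2.1.** *For every $h>0$,*
$$N_T(u_\beta)\le\kappa_T\frac{m(L,U+h)-m(L,U)}{\beta h},\qquad N_R(u_\beta)\le\kappa_R\frac{m(L-h,U)-m(L,U)}{\beta h}.$$

*Proof.* The objective is jointly convex in $(u,L,U)$, so $m$ is convex. For $h'>0$, using $u_\beta$ as a competitor at the level $U-h'$ gives
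$$\frac{m(L,U+h)-m(L,U)}h\ge\frac{m(L,U)-m(L,U-h')}{h'}\ge\frac\beta{\kappa_T}\int_{\omega_T}\min\Big\{1,\frac{(U-Ku_\beta)^+}{h'}\Big\}.$$
The integral tends to $N_T(u_\beta)$ as $h'\to0$. The second estimate is symmetric. ∎

Let $d$ be the signed distance to $\Sigma$, positive in $\omega_T$, and let $\nu=\nabla d$. Choose $t_0>0$ such that $(y,t)\mapsto y+t\nu(y)$ parametrizes $\{|d|<2t_0\}\Subset\Omega$. The Jacobian of this map is $1+O(t)$. Fix $\chi\in C_c^\infty(-2t_0,2t_0)$ equal to one on $[-t_0,t_0]$. The normal slices $D_y(t)=\chi(t)D(y+t\nu(y))$ of a function $D\in H^s(\Omega)$ satisfy
$$\int_\Sigma\|D_y\|^2_{H^s(\mathbb R)}\,dy\le C\|D\|^2_{H^s(\Omega)},\tag{1}$$
by Plancherel's theorem in local coordinates. We use the convention $1/0=\infty$.

The next lemma says that an almost affine layer forces the same lower bound on the volume and on the penalty.

**Lemma 2.2.** *Let $s>1/2$ and $\varepsilon_k\to0$. Let $u_k\in V$, and evaluate $N$ and $P$ at levels $L_k$ and $U_k=L_k+\eta_k$, where $\eta_k>0$. Set*
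$$g_k(y,t)=\eta_k^{-1}\big(Ku_k(y+\varepsilon_kt\nu)-L_k\big).$$
*Assume that $p_k\rightharpoonup p$ in $L^2(\Sigma)$ and that, for every $M>0$,*
$$e_k(y):=\sup_{|t|\le M}|g_k(y,t)-g_k(y,0)-p_k(y)t|\to0\quad\text{in }L^2(\Sigma).$$
*Then*
$$\liminf_k\frac{N(u_k)}{\varepsilon_k}\ge\int_\Gamma\frac1{p^+},\qquad\liminf_k\frac{2P(u_k)}{\varepsilon_k\eta_k}\ge\int_\Gamma\frac1{p^+}.$$

*Proof.* Let $l\ge0$ be bounded and measurable with compact support in $\Gamma$, and let $M\ge\sup l$. For large $k$, the normal segments of half-length $M\varepsilon_k$ over $\operatorname{supp}l$ lie in $O$.

Let $z_k(y)$ be the measure of $\{t\in(0,M):g_k<1\}\cup\{t\in(-M,0):g_k>0\}$. Suppose that $z_k<M$ and $e_k<1/2$. For each $\gamma>0$ there are $t_-<0<t_+$ in $(-M,M)$ outside this set with $t_+-t_-\le z_k+\gamma$. They satisfy $1-2e_k\le p_k(t_+-t_-)$. Hence $p_k>0$ and $z_k\ge(1-2e_k)/p_k$. Since $1/p_k\ge2l-p_kl^2$ for $p_k>0$, we have in all cases
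$$z_k\ge\min\{M,h_k\}\ge h_k-h_k^2/M,\qquad h_k:=(1-2e_k)^+(2l-p_kl^2).$$
The $h_k$ are bounded in $L^2$ independently of $M$. Integrating over $\operatorname{supp}l$, and letting $k\to\infty$ and then $M\to\infty$, gives $\liminf N(u_k)/\varepsilon_k\ge\int_\Gamma(2l-pl^2)$.

For the penalty, we use
$$\frac1{\kappa_T}\int_0^{\kappa_Tl}(1-g_k)\,dt+\frac1{\kappa_R}\int_{-\kappa_Rl}^0g_k\,dt\ge l-\frac{p_kl^2}2-2e_kl,$$
in which the unknown value $g_k(y,0)$ has canceled. Thus $\liminf2P(u_k)/(\varepsilon_k\eta_k)\ge\int_\Gamma(2l-pl^2)$.

Finally, take $l=1/\max\{p,1/j\}$ on compact sets exhausting $\Gamma$. Then $2l-pl^2\ge l$, and $j\to\infty$ proves both claims. ∎

## 3 Exactness under control constraints

In this section $s>3/2$. By (1), almost every normal slice of a dose is $C^1$, and $u\mapsto\partial_\nu Ku$ is continuous into $L^2(\Sigma)$.

A dose $D$ is *conformal at level $\ell$* if $D\ge\ell$ on $\omega_T$ and $D\le\ell$ on $\omega_R$. It is *strictly conformal* if in addition $|D-\ell|\ge c|d|$ on $\omega_T\cup\omega_R$ for some $c>0$, and $D>\ell$ almost everywhere on $\Sigma\setminus\Gamma$.

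There is always a smooth function $\varphi_0$ that is strictly conformal at level zero. To obtain it, smooth $d$ away from $\Sigma$ without changing its sign, and add a smooth nonnegative function vanishing exactly on $\overline O$. It may be cut off outside any neighborhood of $\overline{\omega_T\cup O}$.

We fix $\ell\in\mathbb R$ and make the following Slater-type assumption. It does not require the pointwise constraints with $L<U$ to be feasible.

**(A)** There are two admissible controls whose doses are strictly conformal at levels $\ell_-<\ell$ and $\ell_+>\ell$, respectively.

Affine interpolation gives admissible controls $\hat u(t)$, $t\in[\ell_-,\ell_+]$, with doses strictly conformal at level $t$ and a common constant $c$. Define
$$I(u)=\int_\Gamma\frac1{(\partial_\nu Ku)^+}$$
if $u\in V_{\rm ad}$ and $Ku$ is conformal at level $\ell$, and $I(u)=\infty$ otherwise. This functional is positive and convex. It is lower semicontinuous by Fatou's lemma, and $I(\hat u(\ell))\le|\Gamma|/c$. For $\lambda>0$, the convex problem
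$$\Phi(\lambda)=\min_{u\in V}F(u)+\lambda I(u)$$
therefore has a unique solution $\bar u_\lambda$.

**Lemma 3.1.** *Assume (A), and let $L,U\to\ell$ along a sequence with $\eta>0$.*

1. *If $u_\eta\in V_{\rm ad}$ and $u_\eta\rightharpoonup u$, then $\liminf N(u_\eta)/\eta\ge I(u)$ and $\liminf2P(u_\eta)/\eta^2\ge I(u)$.*
2. *If $\beta=2\lambda/\eta^2$, then $m(L,U)\to\Phi(\lambda)$ and $u_\beta\to\bar u_\lambda$ strongly.*

*Proof.* 1. If $Ku$ is not conformal at level $\ell$, then $N(u_\eta)$ and $P(u_\eta)$ have positive lower limits, and both claims hold. Otherwise apply Lemma 2.2 with $\varepsilon=\eta$ and $p_\eta=\partial_\nu Ku_\eta$. Its remainder is at most $C_M\eta^\gamma\|(Ku_\eta)_y\|_{H^s}$ with $\gamma=\min\{s-\frac32,\frac12\}$. This tends to zero in $L^2(\Sigma)$ by (1).

2. Fix $\tau\in(0,1)$ and define $t_\eta\to\ell$ by $(1-\tau)\ell+\tau t_\eta=L+\kappa_R\eta$. Set
$$u_\eta=(1-\tau)\bar u_\lambda+\tau\hat u(t_\eta)\ \longrightarrow\ u^\tau=(1-\tau)\bar u_\lambda+\tau\hat u(\ell).$$
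The dose $Ku_\eta$ is strictly conformal at level $L+\kappa_R\eta=U-\kappa_T\eta$ with constant $\tau c$. Its violations are therefore at most $\eta$ in size and are confined to $|d|\le\eta/(\tau c)$. Almost every slice converges in $C^1$, since only the scalar $t_\eta$ varies.

Consider the violation at $y+\eta t\nu$, divided by $\eta$. For almost every $y\in\Sigma\setminus\Gamma$ it tends to zero. On the target side this follows from $Ku^\tau(y)>\ell$, and on the other side from $y\notin\overline O$. For almost every $y\in\Gamma$, with $p=\partial_\nu Ku^\tau(y)\ge\tau c$, it tends to $(\kappa_T-pt)^+$ for $t>0$ and to $(\kappa_R-p|t|)^+$ for $t<0$. Dominated convergence gives
$$\frac{P(u_\eta)}{\eta^2}\to\int_\Gamma\frac{\kappa_T+\kappa_R}{2p}=\frac12I(u^\tau).$$
Hence $\limsup m\le F(u^\tau)+\lambda I(u^\tau)$. By convexity, $\tau\to0$ yields $\limsup m\le\Phi(\lambda)$.

In particular, $u_\beta$ is bounded. By part 1, every weak accumulation point minimizes $F+\lambda I$, so $u_\beta\rightharpoonup\bar u_\lambda$. The lower limits of $F(u_\beta)$ and $\beta P(u_\beta)$ are at least $F(\bar u_\lambda)$ and $\lambda I(\bar u_\lambda)$, while their sum has upper limit at most $\Phi(\lambda)$. Both terms thus converge, and $u_\beta$ converges strongly. ∎

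**Theorem 3.2.** *Let $s>3/2$ and assume (A). Let $L,U\to\ell$ with $\eta>0$, and set $\beta=2\lambda/\eta^2$.*

1. *For every $\lambda>0$,*
$$N_T(u_\beta)/\eta\to\kappa_TI(\bar u_\lambda),\qquad N_R(u_\beta)/\eta\to\kappa_RI(\bar u_\lambda).$$
2. *The violated volume is asymptotically minimal for the cost incurred:*
$$\frac{N(u_\beta)}{\min\{N(u):u\in V_{\rm ad},\ F(u)\le F(u_\beta)\}}\to1.$$
*Moreover, any admissible $u_\eta$ with $F(u_\eta)\le F(u_\beta)$ and $N(u_\eta)\le N(u_\beta)$ satisfy $\|u_\eta-u_\beta\|\to0$ and $F(u_\beta)-F(u_\eta)\to0$. This applies to all global solutions of $(\mathcal P_0)$ with $\delta_T=N_T(u_\beta)$ and $\delta_R=N_R(u_\beta)$.*
3. *Conversely, let $v_T,v_R>0$ with $v:=v_T+v_R>\inf I$, and choose $\kappa_T=v_T/v$ and $\kappa_R=v_R/v$. For every $\tau>0$ there is a $\lambda>0$ such that, for $L,U$ close to $\ell$, the control $u_\beta$ is feasible for $(\mathcal P_0)$ with $\delta_T=v_T\eta$ and $\delta_R=v_R\eta$, and its cost is within $\tau$ of the global minimum.*

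*Proof.* 1. Replacing $U$ by $U+h\eta$ at fixed $\beta$ replaces $\lambda$ by $(1+h)^2\lambda$. Lemmas 2.1 and 3.1 give
$$\limsup\frac{N_T(u_\beta)}\eta\le\kappa_T\frac{\Phi((1+h)^2\lambda)-\Phi(\lambda)}{2\lambda h}\le\kappa_T\Big(1+\frac h2\Big)I(\bar u_\lambda),$$
where the last step uses $\bar u_\lambda$ as a competitor. Let $h\to0$, and argue likewise for $N_R$. Since $\liminf N(u_\beta)/\eta\ge I(\bar u_\lambda)$, both upper bounds are limits.

2. Admissible controls with $F(u_\eta)\le F(u_\beta)$ are bounded. Any weak accumulation point $u$ has $F(u)\le F(\bar u_\lambda)$, and hence $I(u)\ge I(\bar u_\lambda)$. Lemma 3.1 and part 1 give the first claim. If also $N(u_\eta)\le N(u_\beta)$, then $I(u)\le I(\bar u_\lambda)$, so $u=\bar u_\lambda$. It follows that $F(u_\eta)\to F(\bar u_\lambda)$ and $u_\eta\to\bar u_\lambda$.

3. Let $e=\min\{F(u):I(u)\le v\}$. By Lemma 3.1, the values of $(\mathcal P_0)$ have lower limit at least $e$. On the other hand,
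$$F(\bar u_\lambda)\le e+\Delta(\lambda),\qquad\Delta(\lambda):=\lambda\big(v-I(\bar u_\lambda)\big).$$
The function $\Delta$ is continuous. Indeed, if $\lambda_k\to\lambda>0$, then $\bar u_{\lambda_k}$ is a minimizing sequence for $F+\lambda I$. It converges weakly to $\bar u_\lambda$, and both lower semicontinuous summands converge.

We have $\Delta(\lambda)\le\lambda v$. Also $\Delta(\lambda)>0$ for large $\lambda$, because $I(\bar u_\lambda)\le I(u)+F(u)/\lambda$ for every $u$. Hence some $\lambda$ satisfies $0<\Delta(\lambda)<\tau$. For this $\lambda$, part 1 gives feasibility, and $F(u_\beta)\to F(\bar u_\lambda)<e+\tau$. ∎

By Lemma 3.1, tolerances with $v<\inf I$ cannot be met at bounded cost. Part 3 thus covers all attainable tolerances apart from boundary cases.

**Remark 3.3.** The kink of the penalty is essential. Take $\omega_T=(0,1)\cup(2,3)$, $O=(-1,\frac12)$, $V_{\rm ad}=\mathbb R^3$, $F=\frac12|u|^2$ and $\ell=1$. Let $Ku=u_1+u_2x$ on $[-1,1]$ and $Ku=u_3$ on $[2,3]$. Then (A) holds, so $N(u_\beta)=O(\eta)$. Any differentiable convex penalty that vanishes on the admissible dose values, such as the quadratic one, gives $u_3<U$. Its violated volume is at least $1$ for all weights.

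## 4 Dependence on the smoothing order

We now fix $0<L<U$ and let $\beta\to\infty$ under the following assumption.

**(B)** $V_{\rm ad}=V$, $F=\frac12\|\cdot\|^2$, and $K$ is linear and maps $V$ onto $H^s(\Omega)$. If $s\in\{\frac12,\frac32\}$, then in addition $KK^*-A:H^s(\Omega)'\to H^s(\Omega)$ is compact for a classical pseudodifferential operator $A$ of order $-2s$ on $\mathbb R^n$ whose principal symbol $a(x,\xi)$ is positive and even in $\xi$.

Here $H^s(\Omega)'$ consists of the elements of $H^{-s}(\mathbb R^n)$ supported in $\overline\Omega$. On $\Sigma$ we abbreviate $a=a(y,\nu(y))$. Since $K$ is onto, it has a bounded right inverse.

Let $\rho(\beta)$ be the quotient of $F(u_\beta)$ by the value of $(\mathcal P_0)$ for $\delta_T=N_T(u_\beta)$ and $\delta_R=N_R(u_\beta)$. With $E(\delta)=\min\{F(u):N(u)\le\delta\}$, we have
$$1\le\rho(\beta)\le F(u_\beta)/E(N(u_\beta)).\tag{2}$$

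**Theorem 4.1.** *Assume (B). If $s\le\frac12$ or $s\ge\frac32$, then $\rho(\beta)\to1$ as $\beta\to\infty$. If $\frac12<s<\frac32$, then*
$$1<\liminf\rho(\beta)\le\limsup\rho(\beta)<\infty.$$
*As $\delta\to0$, the optimal cost behaves as follows.*

| Order | Optimal cost |
|---|---|
| $s<\frac12$ | $E(\delta)\to E(0)\in(0,\infty)$ |
| $s=\frac12$ | $E(\delta)\sim\frac{\eta^2}{2\pi}\big(\int_\Gamma a^{-1}\big)\log\frac1\delta$ |
| $\frac12<s<\frac32$ | $c\,\delta^{1-2s}\le E(\delta)\le C\delta^{1-2s}$ |
| $s=\frac32$ | $E(\delta)\sim\frac{\pi\eta^2}2\big(\int_\Gamma a^{-1/3}\big)^3\big/\big(\delta^2\log\frac1\delta\big)$ |
| $s>\frac32$ | $E(\delta)\sim c\,\delta^{-2}$ for some $c>0$ |

The proof occupies the rest of this section. Competitors are built by gluing a layer to a fixed smooth dose. Let $\psi\in C_c^\infty(\{|d|<t_0\})$ satisfy $0\le\psi\le1$ and $\psi=1$ near $\Sigma\cap\overline O$. The latter set contains $\overline{\omega_T}\cap\overline{\omega_R}$. So there is a smooth $B$ equal to $U$ on $\omega_T\cap\{\psi<1\}$ and to $L$ on $\omega_R\cap\{\psi<1\}$. The violation of the dose
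$$D=\psi f+(1-\psi)B\tag{3}$$
is then pointwise $\psi$ times that of $f$. By *shrinking $\psi$* we mean letting $\psi|_\Sigma\to1_\Gamma$ almost everywhere, after the other limits have been taken. The upper bounds obtained from (3) hold for all real $L<U$, so they may be used in Lemma 2.1.

For $\varphi\in C_c^\infty(\{|d|<t_0\})$ and $j\in\mathbb R$, the map $g\mapsto\varphi\,g(d)$ is bounded from $H^j(\mathbb R)$ to $H^j(\mathbb R^n)$, as is seen in local coordinates.

### 4.1 Noncritical orders

*Proof for $s<1/2$.* The function $L+\eta1_{\omega_T}$ belongs to $H^s(\Omega)$. Hence $F(u_\beta)\le E(0)<\infty$, and $m$ is bounded in $\beta$ for each pair of levels. Lemma 2.1 gives $N(u_\beta)\le C/\beta$. Weak lower semicontinuity gives $E(\delta)\to E(0)$, and $E(0)>0$ because $U>0$. Now use (2). ∎

*Proof for $s>3/2$.* Since $\varphi_0\pm1$ are doses, (A) holds with $\ell=0$. Set $\varepsilon=\beta^{-1/3}$. Then $\varepsilon u_\beta$ solves $(\mathcal P_1)$ with levels $\varepsilon L,\varepsilon U$ and parameter $\varepsilon\beta=2\lambda/(\varepsilon\eta)^2$, where $\lambda=\eta^2/2$. This scaling preserves violated sets. Also $\bar u_\lambda\ne0$, because $I(0)=\infty$. Theorem 3.2 therefore gives
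$$N(u_\beta)\sim\varepsilon\eta I(\bar u_\lambda),\qquad E(N(u_\beta))\sim F(u_\beta)\sim\varepsilon^{-2}F(\bar u_\lambda).$$
Thus $\rho\to1$. Since $E$ is monotone, $\delta^2E(\delta)\to\eta^2F(\bar u_\lambda)I(\bar u_\lambda)^2$. ∎

For the intermediate range we need two published estimates. For $0<s<3/2$,
$$\|f^+\|_{H^s(\Omega)}\le C\|f\|_{H^s(\Omega)};\tag{4}$$
see [4, 9]. For $s>0$, on $\mathbb R^n$,
$$\|fg\|_{H^s}\le C\big(\|f\|_{L^\infty}\|g\|_{H^s}+\|g\|_{L^\infty}\|f\|_{H^s}\big);\tag{5}$$
see [2, Chapter 2].

*Proof for $1/2<s<3/2$.* We first determine the orders of magnitude. Fix a compact $\Gamma'\subset\Gamma$ of positive measure. Suppose $N(u)\le\delta$ with $\delta$ small, and let $D=Ku$. By Markov's inequality, on at least half of $\Gamma'$ there are $t_-<0<t_+$ with
$$|t_\pm|\le C\delta,\qquad D_y(t_-)\le L,\qquad D_y(t_+)\ge U.\tag{6}$$
The embedding $H^s(\mathbb R)\subset C^{0,s-1/2}$ gives $\|D_y\|_{H^s}^2\ge c\delta^{1-2s}$ there. By (1), $E(\delta)\ge c\delta^{1-2s}$.

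Conversely, use (3) with $f=L+\eta g(d/\varepsilon)$, where $g$ is a smooth step from $0$ to $1$ on $[0,1]$. This gives $F\le C\varepsilon^{1-2s}$ and $N+P\le C\varepsilon$, and hence the upper bound on $E$. With $\varepsilon=\beta^{-1/(2s)}$ it gives $m\le C\varepsilon^{1-2s}$. Lemma 2.1 with $h=1$ now yields
$$N(u_\beta)\le C\varepsilon,\qquad c\varepsilon^{1-2s}\le E(N(u_\beta))\le F(u_\beta)\le C\varepsilon^{1-2s}.\tag{7}$$
In particular, $\rho$ is bounded.

We next lower the cost of $u_\beta$ by a fixed fraction without changing its violated sets. Let $D=Ku_\beta$ and $\ell_0=(L+U)/2$. By (1) and (7), on at least a quarter of $\Gamma'$ we have both (6), with $\delta=C\varepsilon$, and $\|D_y\|_{H^s}\le C\varepsilon^{1/2-s}$. Each such slice takes the value $\ell_0$ between $t_-$ and $t_+$. By Hölder continuity, $|D_y-\ell_0|\le\eta/4$ on an interval of length $c\varepsilon$ inside $[-C_1\varepsilon,C_1\varepsilon]$.

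Choose $\zeta\in C_c^\infty(\mathbb R)$ with $t\zeta(t)\ge0$ everywhere and $\zeta(t)=t$ for $|t|\le C_1$. Choose $0\le\varphi\in C_c^\infty(O\cap\{|d|<t_0\})$ equal to one near $\Gamma'$. Set
$$w=\varphi\,\zeta(d/\varepsilon)\,\big[(D-L)^+-2(D-\ell_0)^++(D-U)^+\big].$$
The bracket equals $(\eta/2-|D-\ell_0|)^+$. Thus $w$ vanishes almost everywhere outside the violated sets, $w\ge0$ on $\omega_T$, and $w\le0$ on $\omega_R$. The intervals found above give $\int|w|\ge c\varepsilon$. By (4), (5) and (7), $w=Kv$ for some $v$ with $\|v\|^2\le C\varepsilon^{1-2s}$.

The directional derivative of $P$ at $u_\beta$ in the direction $v$ is at most $-\int|w|$. Optimality of $u_\beta$ therefore implies
$$(u_\beta,v)\ge\beta\int|w|\ge c\varepsilon^{1-2s}.$$
Let $u'=u_\beta-tv$ with $t=(u_\beta,v)/\|v\|^2>0$. This control only deepens existing violations, so it has the same violated sets as $u_\beta$. Its cost is
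$$F(u')=F(u_\beta)-\frac{(u_\beta,v)^2}{2\|v\|^2}\le(1-c)F(u_\beta).$$
Hence $\liminf\rho>1$. ∎

### 4.2 Critical orders

At the two endpoints we need sharp constants. Write $\Lambda=\log(1/\varepsilon)$, $\langle\tau\rangle=(1+\tau^2)^{1/2}$ and $\|g\|_j^2=(2\pi)^{-1}\int\langle\tau\rangle^{2j}|\hat g|^2\,d\tau$. We use four profiles depending on $\varepsilon$, where $\delta_{\pm\varepsilon}$ are Dirac masses:
$$g_{-1/2}=\frac t{t^2+\varepsilon^2},\qquad g_{1/2}=\varepsilon^{-1}1_{(0,\varepsilon)}*(\chi1_{(0,\infty)}),$$
$$g_{-3/2}=\frac{\delta_\varepsilon-\delta_{-\varepsilon}}{2\varepsilon},\qquad g_{3/2}=\frac t2\log\frac{1+t^2}{\varepsilon^2+t^2}.$$
In this order, the moduli of their Fourier transforms for $\tau>0$ are
$$\pi e^{-\varepsilon\tau},\qquad\frac{|\sin(\varepsilon\tau/2)|}{\varepsilon\tau/2}\big(\langle\tau\rangle^{-1}+O(\langle\tau\rangle^{-2})\big),\qquad\frac{|\sin\varepsilon\tau|}\varepsilon,\qquad\pi\Big|\partial_\tau\frac{e^{-\varepsilon\tau}-e^{-\tau}}\tau\Big|.$$
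Consequently $g_j$ is bounded in $H^{j-1}$ as $\varepsilon\to0$, and
$$\|g_{-1/2}\|_{-1/2}^2\sim\|g_{3/2}\|_{3/2}^2\sim\pi\Lambda,\qquad\|g_{1/2}\|_{1/2}^2\sim\|g_{-3/2}\|_{-3/2}^2\sim\Lambda/\pi.\tag{8}$$
If $\zeta$ is smooth, vanishes at zero and is constant outside a compact set, then $\zeta g_j$ is bounded in $H^j$. Indeed, for $j=-\frac32,-\frac12,\frac12,\frac32$ it is bounded as a measure, in $L^2$, in $H^1$ and in $H^2$, respectively.

**Lemma 4.2.** *Assume (B) with $s\in\{\frac12,\frac32\}$, and let $\varphi\in C_c^\infty(\{|d|<t_0\})$. As $\varepsilon\to0$,*
$$\|K^*(\varphi g_{-s}(d))\|^2=\Big(\int_\Sigma\varphi^2a+o(1)\Big)\|g_{-s}\|_{-s}^2.$$
*Furthermore, there are $u_\varepsilon\in V$ with $Ku_\varepsilon=\varphi g_s(d)$ and*
$$\|u_\varepsilon\|^2=\Big(\int_\Sigma\frac{\varphi^2}a+o(1)\Big)\|g_s\|_s^2.$$

*Proof.* Let $Tg=\varphi g(d)$. Let $Q$ be a classical pseudodifferential operator of order $2j$ with real, even principal symbol $q$. By the coarea formula, $T^*QT$ is the operator on $\mathbb R$ with symbol
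$$k(t,\tau)=\int_{\{d=t\}}\varphi\,e^{-i\tau d}Q(\varphi e^{i\tau d}).$$
Use a partition of unity and local coordinates $(y,t)$. There $e^{-i\tau t}Q(\varphi e^{i\tau t})$ is, up to a smoothing term, the full symbol of $Q\varphi$ at the covector $(0,\tau)$. Hence $k-b(t)\langle\tau\rangle^{2j}$ is a symbol of order $2j-1$, where $b(t)=\int_{\{d=t\}}\varphi^2q(x,\nabla d)$. Since $g_j$ is bounded in $H^{j-1}$ and $(b-b(0))g_j$ is bounded in $H^j$, we obtain
$$\langle QTg_j,Tg_j\rangle=b(0)\|g_j\|_j^2+O(\|g_j\|_j).\tag{9}$$

The functions $f_j=Tg_j/\|g_j\|_j$ are bounded in $H^j$ and tend to zero in $H^{j-1}$. They therefore tend weakly to zero in $H^j$. The first claim follows from (9) with $Q=A$ and the compactness of $KK^*-A$.

For the second claim, let $\chi_1\in C_c^\infty(\Omega)$ equal one on $\operatorname{supp}\varphi$. Take $Q=\chi_1Q_0\chi_1$, where $Q_0$ has principal symbol $1/a$. Since $AQ-\chi_1^2$ has order $-1$, we get $KK^*Qf_s-f_s\to0$ in $H^s(\Omega)$. It follows from (9) that
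$$\|K^*Qf_s\|^2=\langle Qf_s,f_s\rangle+o(1)\to\int_\Sigma\varphi^2/a.$$
Correct the residual of $K^*Qf_s$ with a bounded right inverse of $K$, and multiply by $\|g_s\|_s$. ∎

*Proof of Theorem 4.1 for $s=1/2$.* Set $c_*=\frac{\eta^2}{2\pi}\int_\Gamma a^{-1}$. Use (3) with $f=L+\eta g_{1/2}(d)$. By Lemma 4.2 and (8), this dose is generated by a control with
$$F=\frac{\eta^2}{2\pi}\Big(\int_\Sigma\frac{\psi^2}a+o(1)\Big)\Lambda,\qquad N+P\le C\varepsilon.$$
Take $\varepsilon=\delta/C$ or $\varepsilon=1/\beta$, and shrink $\psi$. This gives
$$E(\delta)\le(c_*+o(1))\log(1/\delta),\qquad m\le(c_*+o(1))\log\beta.$$
Lemma 2.1 then yields $N(u_\beta)\le C\beta^{-1}\log\beta$. In view of (2), it remains to prove $E(\delta)\ge(c_*-o(1))\log(1/\delta)$.

Let $D=Ku$ have violated set $Z$ with $|Z|\le\delta$. Fix $\gamma\in(0,\frac12)$ and $0\le\varphi\in C_c^\infty(O\cap\{|d|<t_0\})$ with $\varphi|_\Sigma\ne0$. Set $\varepsilon=\delta^{2\gamma}$ and $\mu=\varphi g_{-1/2}(d)$. Then
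$$\int\mu=O(1),\qquad\int|\mu|=2\Lambda\int_\Sigma\varphi+O(1).$$
Outside $Z$ we have $\mu(D-\ell_0)\ge\eta|\mu|/2$, where $\ell_0=(L+U)/2$. Therefore
$$\int\mu D\ge\eta\Lambda\int_\Sigma\varphi-C-\int_Z|\mu|(|D|+U).$$
The space $H^{1/2}(\mathbb R)$ embeds into $L^p$ for all $2\le p<\infty$. Hölder's inequality and (1) thus give $\||d|^{-\gamma}(|D|+U)\|_{L^2}\le C(\|u\|+1)$ on $\operatorname{supp}\varphi$. Since $|d|^\gamma|\mu|\le C\varepsilon^{\gamma-1}$, the integral over $Z$ is at most
$$C\varepsilon^{\gamma-1}\delta^{1/2}(\|u\|+1)=C\delta^{(1-2\gamma)^2/2}(\|u\|+1).$$
Now $\int\mu D\le\|u\|\,\|K^*\mu\|$, so Lemma 4.2 and (8) imply
$$F(u)\ge(1-o(1))\,\frac{\eta^2}{2\pi}\,\frac{(\int_\Sigma\varphi)^2}{\int_\Sigma\varphi^2a}\;2\gamma\log\frac1\delta.$$
Let $\gamma\to\frac12$ and $\varphi|_\Sigma\to1_\Gamma/a$ in $L^2(\Sigma)$. ∎

*Proof of Theorem 4.1 for $s=3/2$.* For large $\beta$, define $\varepsilon\to0$ by $\beta\varepsilon^3\Lambda=1$. Then $\varepsilon^2\Lambda(F+\beta P)=\varepsilon^2\Lambda F+P/\varepsilon$. For $q\in L^2(\Gamma)$ set
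$$X(q)=\frac\pi2\int_\Gamma\frac{q^2}a,\qquad J(q)=\int_\Gamma\frac1{q^+}.$$
The functional $X+\frac{\eta^2}2J$ has the unique minimizer $\bar q=(\eta^2a/(2\pi))^{1/3}$. Denote its minimum by $\Phi_*(\eta)$.

*Lower bounds.* Suppose that $\varepsilon^2\Lambda F(u_\varepsilon)\to x<\infty$ along a sequence. Let $D=Ku_\varepsilon$ and $q_\varepsilon(y)=\frac12(D_y(\varepsilon)-D_y(-\varepsilon))$. By (8), $|q_\varepsilon|\le C\varepsilon\sqrt\Lambda\,\|D_y\|_{3/2}$. By (1), a subsequence of $q_\varepsilon$ has a weak limit $q$ in $L^2(\Sigma)$. For $|t|\le M$, the Cauchy–Schwarz inequality gives
$$|D_y(\varepsilon t)-D_y(0)-q_\varepsilon t|^2\le\|D_y\|_{3/2}^2\int\frac{|e^{i\varepsilon t\tau}-1-it\sin\varepsilon\tau|^2}{|\tau|^3}\,d\tau\le C_M\varepsilon^2\|D_y\|_{3/2}^2.$$
The integral of the right-hand side over $\Sigma$ is $O(1/\Lambda)$. Thus Lemma 2.2 applies with $p=q/\eta$.

For $\varphi$ as in Lemma 4.2 we also have
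$$\int_\Sigma\varphi q_\varepsilon=\varepsilon\langle\varphi g_{-3/2}(d),D\rangle+O(\varepsilon\|u_\varepsilon\|).$$
The error accounts for the variation of $\varphi$ and of the Jacobian across the layer. Lemma 4.2 and (8) give $(\int_\Sigma\varphi q)^2\le\frac{2x}\pi\int_\Sigma\varphi^2a$. Taking the supremum over $\varphi$, and using Lemma 2.2, we obtain along the subsequence
$$x\ge X(q),\qquad\liminf\frac{N(u_\varepsilon)}\varepsilon\ge\eta J(q),\qquad\liminf\frac{P(u_\varepsilon)}\varepsilon\ge\frac{\eta^2}2J(q).\tag{10}$$

*Upper bound.* The formula for $\bar q$ defines a smooth positive function on $\Sigma$, which we extend constantly along normals. Use (3) with
$$f=L+\kappa_R\eta+\bar q\,\frac{g_{3/2}(d)}{\varepsilon\Lambda}.$$
The odd function $g_{3/2}(\varepsilon t)/(\varepsilon\Lambda)$ converges locally uniformly to $t$. For small $\varepsilon$, it is at least $t/4$ on $[0,\varepsilon^{-1/2}]$ and at least $c\varepsilon^{-1/2}/\Lambda$ on $[\varepsilon^{-1/2},t_0/\varepsilon]$. The violations are therefore confined to $|d|\le C\varepsilon$. Lemma 4.2 and dominated convergence give controls with
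$$\varepsilon^2\Lambda F\to\frac\pi2\int_\Sigma\frac{\psi^2\bar q^2}a,\qquad\limsup\frac P\varepsilon\le\frac{\eta^2}2\int_\Sigma\frac\psi{\bar q}.$$
Shrinking $\psi$ shows that $\limsup\varepsilon^2\Lambda m\le\Phi_*(\eta)$.

*Comparison.* Apply (10) to $u_\beta$. The upper bound forces $q=\bar q$ on $\Gamma$, and
$$\varepsilon^2\Lambda m\to\Phi_*(\eta),\qquad\varepsilon^2\Lambda F(u_\beta)\to X(\bar q).$$
By Lemma 2.1,
$$\limsup\frac{N(u_\beta)}\varepsilon\le\frac{\Phi_*(\eta+h)-\Phi_*(\eta)}h\le\Big(\eta+\frac h2\Big)J(\bar q).$$
Letting $h\to0$ and using (10), we get $N(u_\beta)/\varepsilon\to\eta J(\bar q)$.

Finally, apply (10) to controls attaining $E(N(u_\beta))$. Their limit satisfies $J(q)\le J(\bar q)$, and hence $X(q)\ge X(\bar q)$. So $E(N(u_\beta))\sim F(u_\beta)$ and $\rho\to1$. By monotonicity of $E$,
$$\delta^2\log(1/\delta)\,E(\delta)\to\eta^2J(\bar q)^2X(\bar q)=\frac{\pi\eta^2}2\Big(\int_\Gamma a^{-1/3}\Big)^3.\qquad∎$$

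## 5 Examples

### 5.1 The heat equation

The model problem of [3] is $Y_t-c\Delta Y=u$ on $(0,T)\times\Omega$, with $V=L^2((0,T)\times\Omega)$ and $Ku=\int_0^TY\,dt$. We take zero initial and Dirichlet data. Parabolic regularity gives $s=2$. For $w\in H^2\cap H_0^1$, the control $u=w-ct\Delta w$ produces $Y=tw$ and $Ku=T^2w/2$.

Let $w_0$ be superharmonic, zero on $\partial\Omega$, and equal to one near $\overline{\omega_T\cup O}$. A smooth concave truncation of the first Dirichlet eigenfunction has these properties. Take $\varphi_0$ supported in $\{w_0=1\}$. For small $\gamma>0$, the function $w=w_0+\gamma\varphi_0$ gives a bounded nonnegative control with a strictly conformal dose. By scaling, (A) holds for the box constraints $0\le u\le U_{\max}$ whenever $\ell>0$ and $U_{\max}/\ell$ is large enough.

In the example of [3], $\Omega=(-1,1)$, $T=1$, $c=0.01$ and $U_{\max}=2$, and both regions lie in $[-0.7,0.7]$. The choice $w_0=1-16((|x|-\frac34)^+)^2$ gives $0\le w_0-ctw_0''\le1.32$. Theorem 3.2 therefore applies there for every $\ell\in(0,0.75]$.

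Without control constraints and tracking term, (B) holds after restricting doses to a smooth subdomain $\Omega'\Subset\Omega$ that contains $\overline{\omega_T\cup O}$. Thus $\rho(\beta)\to1$ for all fixed levels, and the violated volume is asymptotic to a constant times $\beta^{-1/3}$.

### 5.2 Radiative transport

Let $n\ge2$, let $\Omega$ be a ball centered at the origin, and let $\sigma,\sigma_s\in C_c^\infty(\Omega)$ satisfy $0\le\sigma_s\le\sigma$. With $d\theta$ the normalized measure on $S^{n-1}$, consider
$$\theta\cdot\nabla\Psi+\sigma\Psi=\sigma_sD,\qquad D=Ku=\int_{S^{n-1}}\Psi(\cdot,\theta)\,d\theta.$$
The control $u(z,\theta)$, $z\in\theta^\perp$, is the incoming intensity on the line $z+\mathbb R\theta$. We take $V=L^2(S^{n-1};H^r(\theta^\perp))$ with $r\ge0$, so that $r>0$ penalizes rough beam profiles. The following argument uses the normal-operator method from tomography; compare Stefanov and Uhlmann [15].

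**Proposition 5.1.** *The operator $K$ has the properties required in (B) with $s=r+\frac12$. Hence, for unconstrained controls, $\rho(\beta)\to1$ if and only if $r=0$ or $r\ge1$.*

*Let now $r>1$ and fix $\sigma$. If the absorption $\sigma-\sigma_s$ is sufficiently small in $C^k$ for a suitable $k$, then (A) holds for $V_{\rm ad}=\{u\ge0\}$ and every $\ell>0$.*

*Proof.* Let $W(x,\theta)=\exp(-\int_0^\infty\sigma(x-t\theta)\,dt)$. Integration along rays gives $D=K_0u+G\sigma_sD$, where
$$K_0u(x)=\int W(x,\theta)\,u(x-(x\cdot\theta)\theta,\theta)\,d\theta,$$
$$Gf(x)=\int\!\!\int_0^\infty e^{-\int_0^t\sigma(x-t'\theta)\,dt'}f(x-t\theta)\,dt\,d\theta.$$
We have $K_0^*\mu=(1-\Delta_z)^{-r}\mathcal X\mu$, where $\mathcal X\mu(z,\theta)=\int W(z+t\theta,\theta)\mu(z+t\theta)\,dt$ is the attenuated ray transform. By the Fourier slice theorem, $\|K_0^*\mu\|^2=\langle A\mu,\mu\rangle$, where $A$ has the amplitude
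$$2\pi\langle\xi\rangle^{-2r}\int W(x,\theta)W(x',\theta)\,\delta_0(\theta\cdot\xi)\,d\theta.$$
The integrable singularity at $\xi=0$ contributes a smoothing operator. Thus $A$ is classical of order $-2s$, with the positive, even principal symbol
$$a(x,\xi)=2\pi|\xi|^{-2r}\int W(x,\theta)^2\,\delta_0(\theta\cdot\xi)\,d\theta.\tag{11}$$
In particular, $K_0:V\to H^s(\Omega)$ is bounded.

If $K_0^*\mu=0$ for some $\mu\in H^s(\Omega)'$, then $A\mu=0$ on $\mathbb R^n$, so $\mu\in C_c^\infty$ by ellipticity. For smooth compactly supported attenuation, the planar attenuated ray transform is injective on $C_c^\infty$ [11]. Applying this on each plane gives $\mu=0$. Gårding's inequality and compactness now show that $K_0^*$ is bounded below. Hence $K_0$ is onto.

The kernel of $G$ is $|x-x'|^{1-n}$ times a function that is smooth in polar coordinates around $x$. So $G$ is pseudodifferential of order $-1$, and $G\sigma_s$ is compact on $H^s(\Omega)$. A solution of $D=G\sigma_sD$ is smooth, and it vanishes because $\|G\sigma_s\|_{L^\infty\to L^\infty}\le1-\min W<1$. It follows that $K=(1-G\sigma_s)^{-1}K_0$ is onto and that $K-K_0=G\sigma_sK$ is compact. This proves the first claim.

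For the second claim, fix $r'>\max\{r,n/2\}$ and $s'=r'+\frac12$. Let $R$ be the minimal-norm right inverse of $K_0$ for the order $r'$. Then $Rf=(1-\Delta_z)^{-r'}\mathcal X\mu$ with $\|\mu\|_{H^{-s'}}\le C\|f\|_{H^{s'}}$. Since $\mu$ is supported in $\overline\Omega$, the same bound holds for $\mathcal X\mu(\cdot,\theta)$ in $H^{-s'}(\theta^\perp)$, uniformly in $\theta$. The embedding $H^{r'-1/2}(\theta^\perp)\subset L^\infty$ gives $\|Rf\|_{L^\infty}\le C\|f\|_{H^{s'}}$.

Let $\chi_0(z)\ge0$ be a smooth radial cutoff equal to one on the lines meeting $\Omega$. Set
$$u=\chi_0\,(1+Rf),\qquad f=G(\sigma-\sigma_s)+\gamma(1-G\sigma_s)\varphi_0.$$
For small absorption and small $\gamma>0$, we have $u\ge0$. The identity $K_0\chi_0+G\sigma=1$ on $\Omega$ gives $Ku=1+\gamma\varphi_0$. Positive multiples of this dose are strictly conformal at every positive level. ∎

For $n=3$ and $r=0$, Theorem 4.1 and (11) give the explicit law
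$$E(\delta)\sim\frac{(U-L)^2}{2\pi^2}\Big(\int_\Gamma\frac{dy}{\overline{W^2}(y)}\Big)\log\frac1\delta,$$
where $\overline{W^2}(y)$ is the mean of $W(y,\theta)^2$ over the directions tangent to $\Gamma$ at $y$. To leading order, the optimal cost depends on the medium only through the attenuation of rays that graze the interface. The convex problem $(\mathcal P_1)$ attains this cost.

## 6 Conclusions

When target and risk regions touch, $L^1$ penalization can solve the nonconvex dose–volume problem to leading order. For smooth doses and small contrast, this holds under any convex control constraints that admit strictly conformal plans. For unconstrained controls and fixed levels, it holds exactly when the smoothing order lies outside $(1/2,3/2)$.

The results are asymptotic and give no rate for the optimality gap. The classification allows controls of either sign, so it does not cover nonnegative beam intensities at fixed contrast. That case remains open, as does the case of several organs with separate volume constraints.
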